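# Eco-Driving under a Thermal Limit: An Exact Convex Relaxation and a Sharp Condition for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers eco-driving with a limit on the temperature of the electric machine. The vehicle model is linear in the distance domain and the thermal model is linear in the time domain, so the usual convex formulations do not cover their combination. We consider one first-order thermal buffer heated by copper losses, constant symmetric force bounds, brakes that are stronger than the drag, a positive minimum speed, and end speeds that are free within the speed limits. We show that the travel time plus a suitable multiple of the excess heat is convex. This gives a convex relaxation, which is exact whenever the road load is at most 2/5 of the continuous force rating of the machine. If the road load is below 1/2 of this rating, every local minimum of the original problem is global. The constant 1/2 is sharp, as non-global local minima occur for larger ratios.

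## I. Introduction

The range and the performance of an electric vehicle depend on how its speed is planned along the route. On climbs and during repeated accelerations, the binding constraint is often the winding temperature. A machine can exceed its continuous rating for a short time, and the speed profile decides where this margin is spent.

Without thermal constraints, speed planning is well understood. With distance as the independent variable and kinetic energy as the state, it becomes a convex problem [1], [2], and global optimality for eco-driving has been studied in [3]. Heuts and Donkers [4] place eco-driving and energy management in one framework of linear buffers and nonlinear converters. They relax the relation between speed and lethargy, i.e., time per unit distance, into an inequality. Convexity of lossy storage models in the time domain is studied in [5].

The framework of [4] needs all buffers to be linear in the same independent variable. A thermal buffer leaks in proportion to time, whereas slopes and speed limits depend on distance. In the distance domain, the cooling term is the product of temperature and lethargy. This term is bilinear. It also rewards a larger lethargy, which invalidates the usual monotonicity argument for exactness.

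Existing work avoids this term or treats it numerically. The convex formulation in [1] penalizes the total generated heat and has no cooling dynamics. The closest work that we know of, [6], uses a detailed thermal model and iterates over second-order cone programs, while [7] uses nonlinear programming. We are not aware of an a priori guarantee of global optimality for a problem that has both cooling dynamics and position-dependent speed limits.

In this paper, we give such a guarantee for the single-buffer model of Section II, under the requirements of Section III. We keep the lethargy exact, allow heat in excess of the limit to be discarded, and charge this heat to the travel time. The resulting problem is convex if the charge is small enough, and exact if the charge is large enough. These two ranges overlap when the ratio $\rho$ of road load to continuous rating is at most $2/5$. For every $\rho<1/2$, we prove that all local minima are global, and we show that this fails for $1/2<\rho<1$.

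Section II introduces the model. Section III presents the relaxation and the main results. Section IV shows that the constant $1/2$ cannot be improved, and Section V concludes.

## II. Modelling Framework

We first describe the vehicle and its thermal buffer, and then state the optimal control problem.

### A. General Description

The vehicle has speed $v$, machine force $u$ and brake force $b$. The road load $r(s)$, a bounded measurable function of the distance $s\in[0,S]$, collects the gravitational and rolling forces. The winding temperature above that of the coolant is $\theta$. It has first-order dynamics driven by the copper losses, which are proportional to $u^2$.

The *continuous rating* is the constant force whose steady-state temperature equals the limit. We choose units in which this rating, the temperature limit, the thermal time constant and the vehicle mass all equal one. With the kinetic energy $E=v^2/2$ and the lethargy $\ell=1/v=(2E)^{-1/2}$, the model is
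$$E'=u-b-r-cE, \tag{1a}$$
$$\theta'=\ell\,(u^2-\theta),\qquad \theta(0)=\theta_0. \tag{1b}$$
Here the prime denotes $d/ds$, and $c\ge0$ is the drag coefficient. The elapsed time is $t(s)=\int_0^s\ell$, and we write $dt=\ell\,ds$.

### B. Optimal Control Problem

The decision variable is $z=(E(0),u,b)\in\mathbb R\times L^\infty\times L^\infty$. Let $\mathcal Z$ be the convex set on which
$$|u|\le\bar u,\qquad 0\le b\le\bar b,\qquad \underline E\le E(s)\le\bar E(s). \tag{2}$$
The minimum $\underline E>0$ is constant and may be arbitrarily small. The limit $\bar E>\underline E$ is continuous. Piecewise constant limits are covered as well: since $E'$ is bounded, they can be replaced by a Lipschitz lower envelope. The initial and final speeds are restricted only by (2).

The travel time and the dissipated energy are
$$T=\int_0^S\ell\,ds,\qquad J=\int_0^S(\beta u^2\ell+b+cE)\,ds,$$
with $\beta>0$. The electrical energy $\int(uv+\beta u^2)\,dt$ equals $J$ plus the change in kinetic energy, up to a constant. Both $J$ and $T$ are convex in $z$, and $T$ is strictly convex in $E$.

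For weights $w_J,w_T\ge0$, not both zero, the problem is
$$\min_{z\in\mathcal Z}\ w_JJ+w_TT\quad\text{s.t.}\quad T\le T_{\max},\quad \theta(s)\le1\ \text{ for all } s. \tag{3}$$
This includes eco-driving with a deadline and minimum-time driving. The set $\mathcal Z$ is weakly compact in $\mathbb R\times L^2\times L^2$. Along weakly convergent sequences, $E$ converges uniformly, while $J$ and $\theta(s)$ are lower semicontinuous. Hence (3) has a solution whenever it is feasible.

The results depend on the road through the *load ratio*
$$\rho=\operatorname*{ess\,sup}_s\ \max\{-r(s),\ r(s)+c\underline E\}.$$

**Example 1.** Take the 13,400 kg vehicle of [4], a rolling coefficient of $0.007$ and gradients of up to 5%. The road load is then at most 7.5 kN. Neglecting the drag at the minimum speed, $\rho<1/2$ holds for a continuous rating above 15 kN, and $\rho\le2/5$ holds for a rating of 19 kN.

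## III. Solution Framework

Throughout, we require that

- *i)* the machine starts below its temperature limit and can exceed its continuous rating, i.e., $0\le\theta_0<1$ and $\bar u>1$;
- *ii)* the brakes are at least as strong as the drag, i.e., $\bar b\ge c\max\bar E$.

In Sections III-B and III-C, we also require that

- *iii)* $\rho<1/2$, so that $\kappa_0:=\dfrac1{2(1-\rho)}<1$.

### A. A Convex Relaxation

We add a fictitious cooler $j\in L^\infty$, $j\ge0$, to the thermal buffer:
$$\theta'=\ell\,(u^2-\theta)-j,\qquad\theta(0)=\theta_0. \tag{4}$$
The *ideal cooler* keeps $\theta\le1$ and acts only where $\theta=1$. It is given by Skorokhod's reflection [8]. If $\theta^\circ$ solves (1b), then
$$\theta(s)=\theta^\circ(s)-\max_{\sigma\le s}e^{t(\sigma)-t(s)}\big(\theta^\circ(\sigma)-1\big)_+ .$$
The *excess heat* is $R=\int j\,ds$ for this cooler. It vanishes exactly when $\theta^\circ\le1$. Since $R=\theta_0-\theta(S)+\int(u^2-\theta)\,dt$, it is continuous in $(E,u)\in L^\infty\times L^2$.

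For $\kappa>0$, we relax (3) to
$$\min_{z\in\mathcal Z}\ w_JJ+w_T(T+\kappa R)\quad\text{s.t.}\quad T+\kappa R\le T_{\max}. \tag{5}$$
Exact penalties are classical [9]. What has to be shown here is that the same $\kappa$ can give both exactness and convexity.

A finite measure $\nu\ge0$ on $[0,S]$ defines a *heat price*
$$\lambda(s)=\int_{[s,S]}e^{t(s)-t(\sigma)}\,\nu(d\sigma). \tag{6}$$
Thus, a function $\lambda\ge0$ is a heat price exactly when $\lambda e^{-t}$ is nonincreasing and left-continuous. Define
$$D(\lambda;E,u)=\lambda(0)(\theta_0-1)+\int\lambda\,(u^2-1)\,dt .$$

**Lemma 2.** *The value $\kappa R$ is the maximum of $D(\lambda;E,u)$ over all heat prices $\lambda\le\kappa$. Moreover, $R\le\int j\,ds$ for every cooler that keeps $\theta\le1$.*

*Proof.* We have $d\lambda=\lambda\,dt-d\nu$. Integrating $d(\lambda(1-\theta))$ along (4) gives
$$D(\lambda;E,u)=\int\lambda j\,ds-\int(1-\theta)\,d\nu. \tag{7}$$
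Hence $D\le\kappa\int j\,ds$ whenever $\theta\le1$ and $\lambda\le\kappa$.

For the ideal cooler, let $s^+$ be the first point at or after $s$ where $\theta=1$. Set
$$\lambda(s)=\kappa e^{t(s)-t(s^+)}, \tag{8}$$
and $\lambda(s)=0$ if there is no such point. This is a heat price whose measure is supported on $\{\theta=1\}$, and $\lambda=\kappa$ on that set. So (7) gives $D=\kappa R$. ∎

The curvature of $R$ will be controlled by a Hardy-type inequality. Define
$$\varphi(\mu)=1-\sum_{i\ge1}a_i\mu^i,\qquad a_1=\tfrac23,\qquad a_{i+1}=a_i\,\frac{i^2+i-2/3}{(i+1)^2}.$$
This function is strictly decreasing on $[0,1)$ and solves $(\mu(1-\mu)\varphi')'=-\frac23\varphi$. As $a_1+a_2+a_3>1$, it has a unique zero $\kappa_*\in(0,1)$.

Since $a_i\le4/(9i)$ for $i\ge2$, we have $\varphi(\mu)\ge1-\frac29\mu+\frac49\ln(1-\mu)$, which is positive at $\mu=5/6$. Therefore
$$\kappa_*>5/6 .$$
Numerically, $\kappa_*\approx0.86$.

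**Lemma 3.** *Let $m$ be Lipschitz on $[0,X]$, with $n:=-m'\ge0$, $m(0)=m_0<1$ and $0\le m(x)\le m_0e^{-x}$. Assume that (a) $m_0<\kappa_*$, or (b) $nm\le1$. Then every Lipschitz function $y$ with $y(0)=0$ satisfies*
$$\int_0^X\big[(3-3m+n)\,y'^2+2n\,yy'-n\,y^2\big]\,dx\ge0. \tag{9}$$

*Proof.* Once $m$ vanishes, the integrand is nonnegative. By continuity in $X$, we may therefore assume $m>0$. Put $B=3(1-m)$ and consider the Riccati equation
$$G'=nG^2+\frac{(1-nG)^2}{B+n},\qquad G(0)=0 .$$
Where $G$ exists, the integrand of (9) equals $(y^2/G)'$ plus a square. Also, $G>0$ for $x>0$, and $y^2/G\to0$ as $x\to0$. It thus suffices to show that $G$ does not blow up.

The function $\ln(m_0/m)-x$ is nonnegative, vanishes at $0$, and has derivative $n/m-1$. As $1/B$ is positive and nonincreasing, integration by parts gives
$$\int_0^x\frac{1}{B}\le\int_0^x\frac{n}{mB}. \tag{10}$$

*(a)* The Cauchy–Schwarz inequality gives $G'\le2nG^2+1/B$. On $(0,\kappa_*)$, the function $\bar G=-\varphi/(3\mu(1-\mu)\varphi')$ is positive and satisfies
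$$-\bar G'=2\bar G^2+\frac1{3\mu(1-\mu)} .$$
As long as $G\le\bar G(m)$ on $[0,x]$, inequality (10) gives $G(x)\le\bar G(m(x))-\bar G(m_0)$. So $G$ never reaches $\bar G(m)$.

*(b)* Write $1-nG=(1-nm)+n(m-G)$. The Cauchy–Schwarz inequality and $0\le nm\le1$ give
$$G'\le n\big[m^2+2G(G-m)\big]+\frac{1-nm}{B}.$$
As long as $G\le4/(9m)$ on $[0,x]$, inequality (10) gives, with $m=m(x)$,
$$mG\le m\int_m^1\Big[\mu^2+\Big(\frac{32}{81\mu^2}-\frac89\Big)_++\frac{1+\mu}{3\mu}\Big]d\mu=f(m),$$
where
$$f(m)=\tfrac13\big(2m-m^2-m^4-m\ln m\big)+\tfrac89\big(\tfrac23-m\big)_+^2 .$$
We check that $f<4/9$ on $(0,1]$.

- For $m\le1/3$, use $-m\ln m\le m+e^{-2}$. This gives $f\le\frac13e^{-2}+\frac{32}{81}+\frac59m(m-\frac13)<0.441$.
- For $1/3\le m\le2/3$, use $-m\ln m\le1/e$ and drop $-m^4$. The resulting bound is convex and is below $0.42$ at both endpoints.
- For $m\ge2/3$, we have $f\le\frac13(1-\frac{16}{81}+\frac1e)<0.4$.

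So $G$ never reaches $4/(9m)$. ∎

We now expand $T+D$ around a given trajectory. Fix $(E,u)$, a cooler $j$ with $\theta\le1$, and a measure $\nu$ with heat price $\lambda$. Let $C\subseteq\{\theta=1\}$ be a closed set that contains the support of $\nu$, such that $j=0$ outside $C$.

The *gaps* are the components of $[0,\max C]\setminus C$, and $s^+$ is the first point of $C$ at or after $s$. For a second trajectory $(\tilde E,\tilde u)$, put
$$\xi=\frac{E-\tilde E}{2E},\qquad \delta t=\tilde t-t,\qquad y(s)=\int_s^{s^+}\xi\,dt .$$
Let $Y$ be a bounded measurable function such that
$$jY=0,\qquad Y+\delta t\ \text{ is constant on each gap}. \tag{11}$$
Beyond $\max C$, or everywhere if $C$ is empty, we take $y=Y=0$. Finally, define
$$Q_\lambda(\xi,Y)=\int\big[(3-3\lambda\theta+\lambda u^2)\xi^2+\lambda(1+u^2)(2\xi Y-Y^2)\big]dt-\lambda(0)(1-\theta_0)Y(0)^2 .$$

**Lemma 4.** *For small $\|\xi\|_\infty$ and $\|Y\|_\infty$, and for arbitrary $\tilde u$,*
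$$\begin{aligned}\tilde T+D(\lambda e^{-Y};\tilde E,\tilde u)\ \ge\ &T+D(\lambda;E,u)+\int\big[2\lambda u(\tilde u-u)+(1+\lambda u^2-\lambda\theta)\xi\big]dt\\&+\tfrac12Q_\lambda(\xi,Y)-K\big(\|\xi\|_\infty+\|Y\|_\infty\big)\big(\|\xi\|_2^2+\|Y\|_\infty^2\big),\end{aligned} \tag{12}$$
*where $K$ does not depend on $\tilde E$, $\tilde u$ or $Y$. Moreover, $Q_\lambda(\xi,y)\ge0$ if $\sup\lambda<\kappa_*$, and also if $\sup\lambda<1$ and $\lambda|u|\le1$.*

*Proof.* Let $k=\tilde\ell/\ell=(1-2\xi)^{-1/2}$. Since $ke^{-Y}\tilde u^2\ge2u\tilde u-u^2e^Y/k$, the increase of $T+D$ is at least
$$\lambda(0)(1-\theta_0)(1-e^{-Y(0)})+\int\Big[k-1+2\lambda u(\tilde u-u)-\lambda u^2\Big(\frac{e^Y}k-1\Big)-\lambda(ke^{-Y}-1)\Big]dt .$$
Up to cubic terms, we have $k-1=\xi+\frac32\xi^2$ and
$$\frac{e^Y}k-1=Y-\xi-\tfrac12\xi^2-\xi Y+\tfrac12Y^2,\qquad ke^{-Y}-1=(k-1)-Y-\xi Y+\tfrac12Y^2 .$$
The first-order terms in $Y$ satisfy
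$$\lambda(0)(1-\theta_0)Y(0)+\int\lambda(1-u^2)Y\,dt=\int\lambda(1-\theta)(k-1)\,dt .$$
To see this, integrate the derivative of $\lambda(1-\theta)Y$ over each gap, using $dY=-(k-1)\,dt$. Both integrands vanish almost everywhere on $C$, because $\theta=1$ and $(u^2-1)\ell=j$ there. Collecting terms gives (12).

For the second claim, use the coordinate $x=t(s^+)-t(s)$ on a gap, and put $m=\lambda\theta$ and $n=\lambda u^2$. Then $\lambda=\lambda(s^+)e^{-x}$, $dm/dx=-n$ and $dy/dx=\xi$. Since $0\le\theta\le1=\theta(s^+)$, Lemma 3 applies.

The integrand of $Q_\lambda(\xi,y)$ is that of (9) plus $d(\lambda y^2)/dx$. Hence each gap contributes at least the value of $\lambda y^2$ at its left end. For the first gap, this value covers the last term of $Q_\lambda$. Outside the gaps, $y=0$ and the integrand is nonnegative. ∎

**Theorem 5.** *For $0\le\kappa\le\kappa_*$, the functional $T+\kappa R$ is convex on $\{(E,u)\in L^\infty\times L^\infty:\operatorname{ess\,inf}E>0\}$. In particular, (5) is a convex problem.*

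*Proof.* By continuity, we may assume $0<\kappa<\kappa_*$. At a given point $(E,u)$, take the ideal cooler, $C=\{\theta=1\}$, and the price (8).

Choose $Y(s)=\delta t(s^+)-\delta t(s)$. Then (11) holds and $Y=y+O(\|\xi\|_\infty^2)$. Furthermore, $\lambda e^{-Y}=\kappa e^{\tilde t(s)-\tilde t(s^+)}$ is a heat price for $\tilde E$ that is bounded by $\kappa$. Lemmas 2 and 4 give
$$\tilde T+\kappa\tilde R\ \ge\ T+\kappa R+\text{(a linear function of $(\tilde E-E,\tilde u-u)$)}-O(\|\xi\|_\infty^3).$$
On any line segment, $T+\kappa R$ is therefore continuous and has a nonnegative lower symmetric second derivative at every interior point. Hence it is convex. ∎

Theorem 5 does not use the vehicle dynamics (1a). It therefore also holds for sampled models with piecewise constant $E$ and $u$, and with any further convex constraints. In those cases, a solution of the relaxation with $R=0$ is globally optimal for the corresponding thermally constrained problem. We next show that, for (3), this condition holds automatically.

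### B. Bounding the Price of Heat

We call a pair $(z,j)$, with $z\in\mathcal Z$ and $\theta\le1$, an *extremal with weights* $\omega,\pi\ge0$ if the following holds. There are measures $\nu,\mu_+,\mu_-\ge0$, supported on $\{\theta=1\}$, $\{E=\bar E\}$ and $\{E=\underline E\}$, respectively, such that
$$\mathcal L=\omega J+\pi T+\int\theta\,d\nu+\int E\,d(\mu_+-\mu_-)$$
has a nonnegative derivative at $z$, for fixed $j$, towards every $\tilde z$ that satisfies the bounds on $u$ and $b$.

Extremals arise from the Fritz John alternative. Either some direction strictly decreases the linearized cost and strictly satisfies all linearized constraints, or separation in the space of continuous functions yields multipliers that are not all zero. In the first case, small steps are feasible and decrease the cost at a linear rate.

**Lemma 6.** *Under Requirements i–iii), every extremal has the following properties.*

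*(a) $\lambda\le\kappa_0\pi$ and $\lambda|u|\le\kappa_0\pi$.*

*(b) If $\pi=0<\omega$, then $|u|\le1$.*

*(c) If $\pi=\omega=0$, then $\nu=\mu_+=\mu_-=0$.*

*Proof.* Put $\gamma=\omega\beta+\lambda$, and define the costate $\psi$ by $\psi(S+)=0$ and
$$d\psi=\big[c\psi+\omega c-\ell^3(\pi+\gamma u^2-\lambda\theta)\big]ds+d\mu_+-d\mu_- .$$
The derivative of $\int\theta\,d\nu$ is $\int\lambda[2u\ell\,\delta u+(u^2-\theta)\,\delta\ell]\,ds$, with $\delta\ell=-\ell^3\delta E$. Integration by parts then gives
$$\delta\mathcal L=-\psi(0-)\,\delta E(0)+\int\big[(2\gamma u\ell-\psi)\,\delta u+(\omega+\psi)\,\delta b\big]ds .$$

Let $p=v\psi$. Then $p(0-)=p(S+)=0$. Almost everywhere, $b=0$ if $p>-\omega v$, and $b=\bar b$ if $p<-\omega v$. Furthermore, $u$ attains the maximum in
$$H(p,s)=\max_{|f|\le\bar u}\big(pf-\gamma f^2\big)+\lambda\theta ,$$
which implies $|p|\ge2\gamma|u|$. Using $v'=\ell E'$, we obtain
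$$dp=\ell^2\big[H(p,s)-\pi-pr+N\big]ds+v\,d\mu_+-v\,d\mu_-, \tag{13}$$
with $N=cE(p+2\omega v)-pb$.

We have $N\ge0$. If $p\ge-\omega v$, both of its terms are nonnegative. Otherwise, $N\ge-p(\bar b-cE)\ge0$ by Requirement ii).

Let $P=\operatorname{ess\,sup}|p|$, $\lambda^*=\sup\lambda$ and $\gamma^*=\omega\beta+\lambda^*$.

*Step 1: If $\nu\ne0$, then $P\ge2\gamma^*$.* The price $\lambda$ is upper semicontinuous. Where it is positive, it increases strictly outside the support of $\nu$. It therefore attains its maximum at a point $s_0$ with $\theta(s_0)=1$, and $s_0>0$ by Requirement i).

If $|u|$ were bounded by a constant below one just before $s_0$, then $\theta'<0$ there, which contradicts $\theta\le1$. The claim follows from $|p|\ge2\gamma|u|$ and the left-continuity of $\lambda$.

*Step 2: $H(P,s)\ge P-\omega\beta$ for every $s$.* If $\lambda(s)=0$ or $\theta(s)=1$, take $f=1$. Otherwise, there is a first $s_1>s$ with $\theta(s_1)=1$. On $[s,s_1]$, we have $\lambda'=\ell\lambda$ and $(\lambda\theta)'\le\ell\lambda u^2$. The maximizer $f_P=\min\{\bar u,P/(2\gamma)\}$ is at least $|u|$, so
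$$\frac{d}{ds}H(P,s)\le\ell\lambda\,(u^2-f_P^2)\le0 .$$
Hence $H(P,s)\ge H(P,s_1)\ge P-\omega\beta$.

*Step 3: $|p(s\pm)|\le P_0:=2\rho\gamma^*$ wherever $E(s)=\underline E$.* If $p(s-)>P_0$, then just before $s$ we have $b=0$, and $u$ exceeds $\rho$ by a fixed margin. So $E'>0$ there, which contradicts $E\ge\underline E$. Likewise, $p(s+)<-P_0$ would give $E'<0$ just after $s$. Finally, $p(s+)\le p(s-)$, because $\mu_+$ has no mass at $s$.

*Step 4: $P\le\max\{P_0,\ 2\kappa_0(\pi+\omega\beta)\}$.* Suppose not, so that $P>P_0$ and $P(1-\rho)>\pi+\omega\beta$. The function $H$ is even and $\bar u$-Lipschitz in $p$, and $|r|\le\rho$. By Step 2, there is a $P_1\in(P_0,P)$ such that the bracket in (13) is positive wherever $|p|>P_1$.

By Step 3, $\mu_-$ is not supported at any point where a one-sided limit of $|p|$ exceeds $P_1$. Thus $p$ is nondecreasing, including its jumps, as long as $|p|>P_1$. If $p>P_1$ somewhere, this persists to the end of the route and contradicts $p(S+)=0$. If $p<-P_1$ somewhere, this persists backwards and contradicts $p(0-)=0$. So $P\le P_1$, which is a contradiction.

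*Step 5.* If $\nu\ne0$, Steps 1 and 4 give $2\gamma^*\le P\le2\kappa_0(\pi+\omega\beta)$. As $\kappa_0<1$, we get $\lambda^*\le\kappa_0\pi$, and
$$\lambda|u|\le\frac{\lambda^*P}{2\gamma^*}\le\kappa_0\,\frac{\lambda^*(\pi+\omega\beta)}{\lambda^*+\omega\beta}\le\kappa_0\pi .$$
This proves (a), which is trivial for $\nu=0$. In particular, $\pi=0$ implies $\nu=0$.

In case (b), Step 4 gives $|u|\le P/(2\omega\beta)\le\max\{\rho,\kappa_0\}\le1$. In case (c), it gives $P=0$. Then $\mu_+=\mu_-$, and both vanish because their supports are disjoint. ∎

### C. Global Solutions

Fix $\omega\ge0$ and $\kappa>\kappa_0$, and let
$$\Phi=\omega J+T+\kappa R .$$
We do not assume $\kappa\le\kappa_*$, so $\Phi$ need not be convex.

**Lemma 7.** *Let $(z,0)$ be an extremal with weights $(\omega,1)$. There is an $a>0$ such that*
$$\Phi(\tilde z)\ge\Phi(z)+a\|\tilde E-E\|_2^2$$
*for all $\tilde z\in\mathcal Z$ for which $\|\tilde E-E\|_\infty$ is small enough.*

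*Proof.* Let $C$ be the support of $\nu$, and choose $\kappa_1\in(\kappa_0,1)$. By Lemma 6(a), the second claim of Lemma 4 applies to $\lambda/\kappa_1$. Hence
$$Q_\lambda(\xi,y)=3(1-\kappa_1)\int\xi^2dt+\kappa_1Q_{\lambda/\kappa_1}(\xi,y)\ge3(1-\kappa_1)\int\xi^2dt . \tag{14}$$

We need a function $Y$ close to $y$ such that $\lambda e^{-Y}$ is a heat price for $\tilde E$. If $\nu=0$, take $Y=0$. Otherwise, put $g=\lambda e^{-t}$ and $\sigma(h)=\max\{s:g(s)\ge h\}$. For $\varepsilon>0$ and $g(s)>0$, define
$$Y(s)=\frac1\varepsilon\int_0^\varepsilon\delta t\big(\sigma(g(s)e^{-x})\big)\,dx-\delta t(s),$$
and put $Y=0$ where $g=0$. As $g$ is constant on each gap, (11) holds. Also, $\|Y\|_\infty=O(\|\xi\|_2)$.

The quantity $Y+\delta t$ is a function of $\ln g$ with Lipschitz constant $2\|\delta t\|_\infty/\varepsilon$. If this constant is at most one, then
$$\lambda e^{-Y}e^{-\tilde t}=g\,e^{-(Y+\delta t)}$$
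is a continuous nondecreasing function of $g$. So $\lambda e^{-Y}$ is a heat price for $\tilde E$. For small $\xi$, it is at most $\kappa$, because $\lambda\le\kappa_0<\kappa$.

Let $d_\varepsilon(s)=\sigma(g(s)e^{-\varepsilon})-s^+\ge0$. The Cauchy–Schwarz inequality gives
$$|Y(s)-y(s)|\le K'\|\xi\|_2\big(\|\xi\|_\infty+d_\varepsilon(s)^{1/2}\big),$$
with $K'$ independent of $\varepsilon$. As $\varepsilon\to0$, we have $d_\varepsilon(s)\to0$ on the gaps, which contain $s=0$, and at all but countably many points of $C$.

By dominated convergence, $|Q_\lambda(\xi,Y)-Q_\lambda(\xi,y)|$ is at most an arbitrarily small multiple of $\|\xi\|_2^2$, if we first choose $\varepsilon$ and then $\|\xi\|_\infty$ small enough. The same holds for the last term of (12).

It remains to combine the estimates. We have $R=0$, and $D(\lambda;E,u)=0$ by (7). Lemma 2 gives $\kappa\tilde R\ge D(\lambda e^{-Y};\tilde E,\tilde u)$, and convexity gives $\tilde J-J\ge\delta J$. The linear term in (12) plus $\omega\,\delta J$ equals
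$$\delta\mathcal L-\int(\tilde E-E)\,d(\mu_+-\mu_-)\ \ge\ 0 .$$
The claim now follows from (12) and (14). ∎

To pass from local to global optimality, we use a proximal iteration in the sense of [10]. Let
$$\Delta(\tilde E,E)=T(\tilde E)-T(E)+\int\ell^3(\tilde E-E)\,ds ,$$
which is positive unless $\tilde E=E$, and consider
$$z^{i+1}\in\operatorname*{arg\,min}_{z\in\mathcal Z}\ \Phi(z)+2\kappa\,\Delta(E,E^i). \tag{15}$$
Up to an affine term, the cost in (15) is $\omega J+T+2\kappa(T+R/2)$. By Theorem 5, it is convex, and it is strictly convex in $E$.

**Theorem 8.** *Assume Requirements i–iii), and let $\omega\ge0$ and $\kappa>\kappa_0$.*

*(a) All minimizers of $\Phi$ on $\mathcal Z$ have $R=0$ and share one kinetic energy profile $E^*$.*

*(b) Every extremal $(z,0)$ with weights $(\omega,1)$ minimizes $\Phi$ on $\mathcal Z$.*

*(c) From every starting point in $\mathcal Z$, the profiles generated by the convex problems (15) converge uniformly to $E^*$.*

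*Proof.* The set $\mathcal E$ of profiles of points in $\mathcal Z$ is convex and compact in the uniform norm. For $E^i=E\in\mathcal E$, let $V(E)$ be the optimal value of (15), and let $M(E)$ be its unique optimal profile.

The function $V$ is continuous, since $\Delta$ is uniformly continuous. The map $M$ is continuous by weak compactness, lower semicontinuity and uniqueness. Moreover,
$$V(M(E))\le V(E)-2\kappa\,\Delta(M(E),E). \tag{16}$$

*Every fixed point of $M$ is a strict local minimum of $V$.* Let $M(E)=E$, let $z$ attain $V(E)$, and let $j$ be its ideal cooler. As $\Delta$ is of second order, $\Phi$ cannot decrease at a linear rate from $z$. By Lemma 2, the same is true at $(z,j)$ for the problem of minimizing $\omega J+T+\kappa\int j\,ds$ subject to $z\in\mathcal Z$, $j\ge0$ and $\theta\le1$.

The Fritz John alternative makes $(z,j)$ an extremal with weights $(\alpha\omega,\alpha)$. Lemma 6(c) excludes $\alpha=0$, so we take $\alpha=1$. Variation of $j$ shows that $\lambda=\kappa$ almost everywhere on $\{j>0\}$, whereas $\lambda\le\kappa_0$ by Lemma 6(a). Thus $j=0$ and $R=0$.

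If $\tilde E$ is close to $E$, then so is $M(\tilde E)$, and Lemma 7 gives
$$V(\tilde E)\ge V(E)+a\|M(\tilde E)-E\|_2^2+2\kappa\,\Delta(M(\tilde E),\tilde E).$$
The right-hand side exceeds $V(E)$ unless $\tilde E=E$.

*There is only one fixed point.* Each fixed point has arbitrarily small invariant neighbourhoods. Indeed, take a closed ball on which it is the unique minimizer of $V$, and a smaller open ball that $M$ maps into the first. Within the smaller ball, keep the points at which $V$ is below its minimum on the difference of the two balls. By (16), this set is invariant.

By (16) and compactness, every orbit has a cluster point that is fixed. The invariant neighbourhoods show that the orbit converges to this point, and that the limit depends continuously on the starting profile. The set of fixed points is therefore a continuous image of $\mathcal E$, so it is connected.

This set is also countable, since it consists of strict local minima on a separable metric space. Hence it is a single point $E^*$, which proves (c).

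A minimizer of $\Phi$ solves (15) at its own profile. Its profile is thus $E^*$, and it has $R=0$. This proves (a).

By Lemma 7, an extremal as in (b) is a local minimizer of the convex problem (15) at its own profile, and hence a global one. So its profile is $E^*$, and $\Phi(z)=V(E^*)=\min\Phi$. ∎

We can now state the main result, which includes the deadline.

**Theorem 9.** *Assume Requirements i–iii). Then every local minimizer of (3) is a global minimizer. For every $\kappa>\kappa_0$, problems (3) and (5) are either both infeasible, or have the same optimal value and the same solutions.*

*In particular, if $\rho<1-1/(2\kappa_*)$, then (5) with $\kappa=\kappa_*$ is an exact convex relaxation of (3). This covers all $\rho\le2/5$.*

*Proof.* Every feasible point of (3) is feasible for (5), with the same cost. Conversely, if (5) is feasible, Theorem 8(a) with $\omega=0$ provides a feasible point of (3).

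As (3) then has a solution, it suffices to take a local minimizer $z$ of (3) and to show two facts: $z$ solves (5), and all solutions of (5) have $R=0$.

The Fritz John conditions make $(z,0)$ an extremal with
$$\omega=\alpha w_J,\qquad\pi=\alpha w_T+\eta,\qquad\eta\,(T-T_{\max})=0,$$
where $\alpha,\eta\ge0$. By Lemma 6(c), $(\omega,\pi)\ne(0,0)$.

Suppose first that $\pi=0$. Then $\alpha>0$, $w_T=0$ and $\nu=0$, so $z$ minimizes the convex function $J$ on $\mathcal Z$ and solves (5). Any other solution of (5) also minimizes $J$ on $\mathcal Z$. Together with its ideal cooler, it is an extremal with $\nu=0$ and $\pi=0$, and Lemma 6(c) gives $\omega>0$. Lemma 6(b) then gives $|u|\le1$, so $R=0$.

Now let $\pi>0$. By Theorem 8, $z$ minimizes $\omega J+\pi(T+\kappa R)$ on $\mathcal Z$, and all minimizers have $R=0$ and the same profile.

If $\alpha>0$, every feasible point $\tilde z$ of (5) satisfies
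$$\alpha\big[w_J\tilde J+w_T(\tilde T+\kappa\tilde R)\big]\ \ge\ \omega\tilde J+\pi(\tilde T+\kappa\tilde R)-\eta T_{\max}\ \ge\ \alpha\,[w_JJ+w_TT],$$
and equality throughout requires $\tilde R=0$.

If $\alpha=0$, then $T_{\max}$ is the minimum of $T+\kappa R$ on $\mathcal Z$. All feasible points of (5) then have $R=0$ and the same profile, so (3) and (5) coincide. For a fixed profile, (3) is convex in $(u,b)$. The local minimizer $z$ is therefore global.

The last claim follows from Theorem 5. If $\rho\le2/5$, then $\kappa_0\le5/6<\kappa_*$. ∎

## IV. Example Showing the Sharpness of the Load Condition

The constant $1/2$ has a simple interpretation. A machine at its temperature limit that rests for a short time $\tau$ can afterwards deliver an extra impulse of about $\tau/2$. Driving on at the continuous rating would have increased the speed by $(1-\rho)\tau$. Resting therefore pays off when $\rho>1/2$. The vehicle must then choose between resting and keeping its momentum.

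**Theorem 10.** *For every $\rho\in(1/2,1)$, there is an instance with load ratio $\rho$ that satisfies Requirements i–ii), for which (3) has a local minimizer that is not global. This holds for $w_T=1$ and all sufficiently small $w_J\ge0$.*

*Proof.* Choose $\eta\in(0,\bar u-1]$ with $1/(2+\eta)>1-\rho$. For $\tau>0$, define $\sigma$ by
$$\big((1+\eta)^2-1\big)(e^\sigma-1)=1-e^{-\tau}.$$
As $\tau\to0$, we have $\eta\sigma/\tau\to1/(2+\eta)$. We fix $\tau$ such that $g:=\eta\sigma-(1-\rho)\tau>0$.

Take $c=0$, $\theta_0=1-d$ and an inactive deadline, where $d>0$ is small. The road starts with a section of length $d$, with $r=0$ and speed limit $v_0=g/2$. It continues with a climb of length $L$, with $r=\rho$ and an inactive speed limit. The minimum speed is $d/\tau$.

Let $\mathcal T(a)$ be the positive solution of $L=a\mathcal T+(1-\rho)\mathcal T^2/2$. It is continuous and strictly decreasing in $a$.

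*Resting.* Cross the first section at the minimum speed with $u=0$. Then apply $u=1+\eta$ for a time $\sigma$, and $u=1$ afterwards. The definition of $\sigma$ ensures $\theta\le1$, and $v\ge g+(1-\rho)t$ for $t\ge\tau+\sigma$. We can thus fix a large $L$, independent of $d$, such that this trip takes at most $\mathcal T(3g/4)$.

*Keeping momentum.* Consider any feasible trip with $a:=v(d)\ge v_0/2$. As $E'\le\bar u$, it crosses the first section in time $O(d)$. Hence $\theta(d)\ge1-2\varepsilon$, with $\varepsilon=O(d)$ uniformly over these trips.

Measure time from the foot of the climb. The limit $\theta\le1$ gives $\int_0^tu^2\le t+2\varepsilon$, and so $\int_0^tu\le t+\varepsilon$. It follows that $v\le a+\varepsilon+(1-\rho)t$, and therefore
$$T\ge\mathcal T(a+\varepsilon).$$
On the other hand, driving at $v_0$ on the first section and applying $u=1$ on the climb is feasible. This takes $T_1=d/v_0+\mathcal T(v_0)$.

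For small $d$, we have
$$T_1<\mathcal T(v_0/2+\varepsilon),\qquad \mathcal T(3g/4)<\mathcal T(v_0+\varepsilon).$$
By weak compactness, the cost has a minimizer among the feasible trips with $v(d)\ge v_0/2$. For $w_J=0$, the first inequality shows that it has $v(d)>v_0/2$, so it is a local minimizer of (3). The second shows that resting is strictly better. Both inequalities are strict and $J$ is bounded on $\mathcal Z$, so the conclusions persist for small $w_J>0$. ∎

With the deadline $T_{\max}=T_1$, the same estimates show that the feasible set of (3) is disconnected.

## V. Conclusion

We have shown that a thermal buffer that leaks in time can be combined with eco-driving in the distance domain without losing global optimality. For the model of Section II and under Requirements i–ii), charging the excess heat to the travel time gives an exact convex relaxation for load ratios up to $2/5$. For load ratios below $1/2$, every local minimum is global. For a cost with a positive weight on time and no deadline, a sequence of convex problems then converges to the optimal speed profile from any starting point. Above $1/2$, non-global local minima occur.

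The boundary case $\rho=1/2$ is not settled here. Exactness is proved for the continuous-distance problem, while sampled models retain convexity and the certificate $R=0$. Power limits, speed-dependent losses and thermal networks with several time constants remain open.
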